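# Bounded Treewidth Is Necessary and Sufficient for Local Search to Select Features of Near-Maximal KL-Divergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the choice of k out of d features that maximizes the KL-divergence between two probability models. Suppose both models are Markov on a common graph of treewidth at most w. We show that every subset that cannot be improved by exchanging at most r features attains a fraction 1 − O((w+1)(log r)/r) of the optimum. The alphabets and interaction strengths are arbitrary, and the graph need not be known. Two converses hold when alphabet sizes are unrestricted. The bound is tight up to the factor log r, and on every graph family of unbounded treewidth the worst-case fraction is zero for all r. We also give a decoder that uses samples alone. For fixed treewidth, alphabet and additive accuracy, and with χ²-divergences bounded in both directions on sets of 2k features, it runs in polynomial time and uses O(k⁵ log d) samples. In contrast, the best Chernoff information is NP-hard to approximate within any constant factor, even on a star whose center has a large alphabet.**

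***Index Terms*—Salient feature subset, Local search, Treewidth, Error exponents, Binary hypothesis testing.**

## I. Introduction

Suppose that a laboratory has recorded 10⁵ markers in healthy and in diseased tissue, and must design a diagnostic panel with room for 200 of them. Thousands of markers carry some information, so no panel captures all of it. Some markers are near copies of one another, and others are informative only in combination. Their dependence network may be simple, but there are too few specimens to reconstruct it. A common approach is to start from some panel and exchange a few markers at a time until nothing improves. How good is the resulting panel?

Tan, Johnson and Willsky [1] measure a feature subset by the KL-divergence between its two marginals, which is the Chernoff–Stein error exponent [2]. They call a subset *salient* if it retains the entire divergence. Their general decoder examines all subsets of size $k$, and their sufficient sample size is exponential in $k$. Their efficient decoder needs a common Markov tree in which the salient set is connected, and is shown to be consistent for fixed $d$ and $k$.

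Some structure is needed to avoid exhaustive search. Feature subsets can be ordered in any way compatible with inclusion [3], and monotonicity is the only general inequality among divergences of marginals [4]. This paper determines which Markov structures make local search succeed. We do not assume that a salient set of size $k$ exists. We compete with the best subset of that size.

We make three contributions. First, we prove a *sufficient* condition: on graphs of bounded treewidth, the worst local optimum approaches the global optimum as the exchange size grows. Second, we prove that bounded treewidth is *necessary* for any constant-factor guarantee over all finite alphabets. We also show that no method based on evaluating subsets has a substantially better cost exponent. Third, under a moment condition, we give a polynomial-time decoder whose sample size is polynomial in $k$ and logarithmic in $d$. It neither knows nor estimates the graph.

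Exchange heuristics have a long history in feature selection [5]. The usual guarantees concern greedy selection and rest on submodularity [6] or on a submodularity ratio [7]. Neither is available here, because two adjacent features can have zero divergence separately and large divergence together. Dynamic programming solves related problems for a known model. It is exact for local rewards on chains [8], and gives an approximation scheme for Gaussian prediction error under bounded treewidth, with a running time that depends on the condition number [9]. The closest result in spirit is [10], where treewidth governs the success of the preconditioned Lasso for Gaussian designs and the preconditioner is built from the graph. Without structural assumptions, feature selection needs exponentially many samples in $k$ even for noiseless labels [11].

The use of separators to analyze local search is due to [12], [13], and balanced separators were used for a cardinality constraint in [14]. The objectives in those works are sums of local terms. The divergence of a marginal is not, since unselected variables couple distant features. Our main new tools are an exchange inequality that accounts for this coupling and a way to perform exchanges on a randomized test statistic.

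## II. Notation, System Model and Definitions

Let $V=\{1,\dots,d\}$ index the features. Let $P,Q$ be distributions on a product of $d$ standard Borel spaces, with $D(P\|Q)<\infty$. Their marginals on $A\subseteq V$ are $P_A,Q_A$. Logarithms are natural unless a base is shown.

### A. The Selection Problem

Write
$$D(A):=D(P_A\|Q_A),\qquad D(A\mid B):=D(A\cup B)-D(B).$$
The function $D$ is nondecreasing, and $D(\emptyset)=0$. For a given budget $k$, the best error exponent is
$$\mathrm{OPT}:=\max_{|A|=k}D(A).$$
If a salient set of size $k$ exists, it attains this maximum.

### B. Exchange Search

*Definition 1 (Stable Set):* For a $k$-set $B$, let $\mathcal N_r(B)$ be the collection of $k$-sets $B'$ with $|B\setminus B'|\le r$. The set $B$ is *$r$-stable* if $D(B')\le D(B)$ for all $B'\in\mathcal N_r(B)$.

*Definition 2 (Exchange Search):* Starting from any $k$-set, *$r$-exchange search* repeatedly replaces $B$ by a member of $\mathcal N_r(B)$ with the largest divergence, or the largest estimated divergence.

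### C. Treewidth

A *tree decomposition* of a graph $G$ on $V$ is a tree whose nodes carry subsets of $V$, called *bags*. Each edge of $G$ lies in some bag, and the bags containing any given vertex form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* of $G$ is the smallest possible width. Trees have treewidth at most one.

For an edge $e$ of the decomposition, let $\sigma_e$ be the intersection of the bags at its ends. This set separates, in $G$, the vertices appearing on the two sides of $e$.

## III. Conditions for the Near-Optimality of Exchange Search

We state one assumption, followed by an achievability result and its converse. The longer proofs are in the appendices.

### A. Assumption on the Distributions

**M1** (*Common Markov graph*): Both $P$ and $Q$ satisfy the global Markov property on a graph $G$ of treewidth at most $w$.

By the chain rule, M1 implies that
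$$D(U\mid F\cup E)=D(U\mid F)\quad\text{whenever $F$ separates $U\setminus F$ from $E\setminus F$ in $G$.}\tag{1}$$
Theorem 1 uses only (1) and monotonicity.

### B. An Achievability Result

For $r\ge2$, define $\epsilon_r:=4000(w+1)(\log_2r)/r$. We have not optimized the constant.

**Theorem 1 (Main Result: Achievability).** *Assume M1. Every $k$-set $B$ satisfies*
$$\max_{B'\in\mathcal N_r(B)}D(B')-D(B)\ \ge\ \frac{(1-\epsilon_r)\mathrm{OPT}-D(B)}{k}.\tag{2}$$
*In particular, an $r$-stable set has $D(B)\ge(1-\epsilon_r)\mathrm{OPT}$. It also has $D(B)\ge D(A)$ for every $A$ with $|A|\le(1-\epsilon_r)k$.*

The proof divides the graph into regions and exchanges $B$ for a competing set in one region at a time, adding the boundary of that region as well. The gains of these exchanges sum to at least the gap between the two sets.

The loss $\epsilon_r$ does not depend on $d$, $k$, the alphabets, the vertex degrees or the size of $\mathrm{OPT}$. Inequality (2) also controls the speed of the search.

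**Corollary 2 (Cost of the Search).** *Assume M1 and let $\epsilon\in(0,1/2]$. Choose $r=O\big(\frac{w+1}{\epsilon}\log\frac{w+1}{\epsilon}\big)$ with $\epsilon_r\le\epsilon/2$. If each divergence is evaluated within $\pm\xi$, then after $\lceil k\log(2/\epsilon)\rceil$ steps, $r$-exchange search holds a set with*
$$D(B)\ge(1-\epsilon)\mathrm{OPT}-2k\xi .$$
*It uses $d^{O(r)}$ evaluations.*

*Proof:* Let $e_t$ be $(1-\epsilon_r)\mathrm{OPT}$ minus the divergence after $t$ steps. By (2), $e_{t+1}\le(1-1/k)e_t+2\xi$. Hence $e_t\le e^{-t/k}\mathrm{OPT}+2k\xi$. ∎

### C. A Converse Result

An *evaluation algorithm* is a possibly randomized algorithm that knows $G$ and learns about $(P,Q)$ only by requesting values $D(A)$, for sets $A$ of any size. It *beats* a ratio $\lambda$ on a family of pairs if, for each pair, it returns a $k$-set with $D(B)>\lambda\,\mathrm{OPT}$ with probability at least $1/2$.

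**Theorem 3 (Converse).**

*(a) Let $w,k\ge1$ and $d\ge w+2k$. There are a graph of treewidth $w$ and a family of finite-alphabet pairs, Markov on it, with two properties. Each pair has a $(k-1)$-stable set of divergence $\frac{k}{k+w}\mathrm{OPT}$. Beating this ratio requires at least $\frac12\binom{d-w}{k}-1$ evaluations.*

*(b) Let $G$ be any graph with an $R\times R$ grid minor, and let $2\le k\le R$. There is a family of finite-alphabet pairs, Markov on $G$, with two properties. Each pair has a $(k-2)$-stable set of divergence $\frac kR\mathrm{OPT}$. Beating this ratio requires at least $\frac12\binom Rk-1$ evaluations.*

The examples use secret sharing, as in [4]. Their alphabets grow with the parameters, and some configurations have probability zero under both models.

Taking $k=r+1$ in part (a) gives a loss of $w/(r+w+1)$. Thus Theorem 1 is tight up to a factor $O(\log r)$ for $r\ge w\ge1$. Taking $k=\lfloor w/(2\epsilon)\rfloor$ shows that, for fixed $w$ and $\epsilon<1/2$, every evaluation algorithm with ratio $1-\epsilon$ needs $d^{\Omega(w/\epsilon)}$ evaluations. The exponent in Corollary 2 is therefore optimal up to its logarithmic factor.

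**Corollary 4 (Zero–One Law).** *For a family $\mathcal G$ of graphs, let $\lambda_r(\mathcal G)$ be the infimum of $D(B)/\mathrm{OPT}$ over all finite-alphabet pairs Markov on a common graph in $\mathcal G$, all budgets with $\mathrm{OPT}>0$, and all $r$-stable sets $B$. If $\mathcal G$ has bounded treewidth, then $\lambda_r(\mathcal G)\to1$ as $r\to\infty$. Otherwise $\lambda_r(\mathcal G)=0$ for every $r$.*

*Proof:* The first claim is Theorem 1. For each $R$, every graph of sufficiently large treewidth has an $R\times R$ grid minor [15]. Apply Theorem 3(b) with $k=r+2$ and let $R\to\infty$. ∎

### D. The Chernoff Information Behaves Differently

Let $D^*(A):=-\min_{t\in[0,1]}\log\sum P_A^tQ_A^{1-t}$. A set retains all of the KL-divergence exactly when it retains all of the Chernoff information [1, Lemma 1]. Under a budget, the two criteria have very different complexity.

**Proposition 5 (Separation of the Two Exponents).** *Let $P,Q$ be given by rational conditional probability tables on a common rooted tree, with unrestricted finite alphabets and total bit length $I$.*

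*(a) For fixed $\epsilon>0$, a $k$-set with $D(B)\ge(1-\epsilon)\mathrm{OPT}-\eta$ can be found with probability at least $2/3$ in time polynomial in $I$ and $1/\eta$.*

*(b) For every constant $\lambda>0$, finding a $k$-set with $D^*(B)\ge\lambda\max_{|A|=k}D^*(A)$ is NP-hard, even on stars.*

## IV. Selection from Samples When the Graph Is Unknown

We now return to the setting of [1], in which the decoder receives $n$ i.i.d. samples from each model.

### A. Discrete Distributions

Let every feature take values in a finite set $\mathcal X$. Some condition on rare events is needed, since an event that is never sampled can carry nearly all of the divergence.

**M2** (*Bounded second moments*): For every $U$ with $|U|\le2k$, the marginals $P_U,Q_U$ have the same support, and
$$\sum P_U^2/Q_U\le M,\qquad\sum Q_U^2/P_U\le M.$$

This is much weaker than a bounded likelihood ratio. For example, let the features be independent bits that are fair under $Q$ and have biases of order $k^{-1/2}$ under $P$. Then $M=O(1)$, while the log-likelihood ratio of $k$ features has range of order $\sqrt k$.

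**Theorem 6 (Achievability from Samples).** *Fix $w$, $|\mathcal X|$, $M$ and $\eta\in(0,1)$. There are constants $c_1,c_2$ and a randomized decoder with the following property. Under M1 and M2, given $k$ and*
$$n\ge c_1k^5\log(d/\delta)$$
*samples from each model, where $\delta\in(0,1/2)$, it returns a $k$-set with $D(B)\ge\mathrm{OPT}-\eta$ with probability at least $1-\delta$. It uses $O(nd^{c_2})$ arithmetic operations and is not given $G$.*

Applying Corollary 2 to empirical marginals would involve tables of size $|\mathcal X|^k$. The decoder instead maintains a test statistic that certifies a lower bound on $D(B)$. When it discards features, it simulates them from a proposed boundary and corrects the statistic by an importance weight. A true boundary changes the certified value by a known local quantity. A false boundary does no harm, because every proposal is evaluated on data.

**Corollary 7 (Exact Recovery).** *Assume M1, and fix $w$, $|\mathcal X|$, $L$ and $\eta\in(0,1)$. As in A1–A3 of [1], suppose that a $k$-set $S$ is salient, that every other $k$-set has divergence at most $D(S)-\eta$, and that $|\log(P_S/Q_S)|\le L$. Then $S$ can be recovered with probability at least $1-\delta$ in polynomial time from $O(k^5\log(d/\delta))$ samples.*

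*Proof:* By [1, Lemma 1], $P/Q=P_S/Q_S$. All marginal likelihood ratios therefore lie in $[e^{-L},e^L]$, and M2 holds with $M=e^L$. Apply Theorem 6 with accuracy $\eta/2$. ∎

The salient set need not be connected, and the graph need not be identifiable from the samples.

### B. Gaussian Distributions

For Gaussian models, the plain search suffices and M2 is not needed.

**Proposition 8 (Gaussian Models).** *Let $P,Q$ be nonsingular Gaussians satisfying M1, and let $\epsilon,\delta\in(0,1/2)$. With $O(k^5\epsilon^{-2}\log(d/\delta))$ samples, $r$-exchange search with $r=O\big(\frac{w+1}{\epsilon}\log\frac{w+1}{\epsilon}\big)$, applied to plug-in Gaussian divergences, finds a set with $D(B)\ge(1-\epsilon)\mathrm{OPT}-\epsilon$ with probability at least $1-\delta$.*

No condition number enters this bound.

## V. Conclusion and Further Work

Over unrestricted alphabets, bounded treewidth is exactly the graphical condition under which bounded exchanges give a worst-case guarantee for the KL-divergence. Under that condition, the guarantee approaches optimality as the exchange size grows. With bounded second moments, an additive guarantee is attainable from samples without learning the graph.

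Several questions remain open. We do not know whether the factor $\log r$ in Theorem 1 is necessary, or whether Corollary 4 holds for binary features. We do not claim that the power $k^5$ is optimal. The exponent $c_2$ is large, so Theorem 6 establishes polynomial complexity but does not yet give a practical decoder.

## Appendix A: Proof of Theorem 1

Take a rooted tree decomposition of $G$. Assign to each vertex a *home*, which is a node whose bag contains it. Color the nodes with $1,\dots,m$, and call a tree edge *mixed* if its ends have different colors. Define:

- $V_i$, the set of vertices whose home has color $i$;
- $N_i$, the union of $\sigma_e$ over mixed edges $e$ with an end of color $i$;
- $Z:=\bigcup_iN_i$ and $C_i:=V_i\setminus Z$.

A vertex that appears in a bag of color $i$ and in a bag of another color belongs to $N_i$, because its bags form a subtree. Hence $V_i\cap Z\subseteq N_i$, and all neighbors of $C_i$ lie in $C_i\cup N_i$. Thus $N_i$ separates $C_i$ from the remaining vertices.

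For $A,B\subseteq V$, define
$$B_i:=(B\setminus V_i)\cup N_i\cup(A\cap V_i)=(B\setminus C_i)\cup N_i\cup(A\cap C_i),$$
$$\gamma_i:=D(A\cap C_i\mid N_i)-D(B\cap C_i\mid N_i).$$

**Lemma 9 (Exchange Inequality).** *For every coloring,*
$$\sum_i\gamma_i=D(A\cup Z)-D(B\cup Z),\tag{3}$$
$$\sum_i\big[D(B_i)-D(B)\big]\ge D(A)-D(B).\tag{4}$$

*Proof:* Add the sets $A\cap C_i$ to $Z$ one at a time. By (1),
$$D(A\cup Z)=D(Z)+\sum_iD(A\cap C_i\mid N_i).$$
The same holds for $B$, which gives (3).

Both $B_i$ and $B\cup N_i$ arise by adding a subset of $C_i$ to $(B\setminus C_i)\cup N_i$. So (1) also gives
$$D(B_i)-D(B)=D(N_i\mid B)+\gamma_i .$$
By (3) and monotonicity, (4) will follow once we show that
$$\sum_iD(N_i\mid B)\ge D(Z\mid B).\tag{5}$$

Delete the mixed edges and list the resulting components with ancestors before descendants. For a component $c$, let $N(c)$ be the union of $\sigma_e$ over the mixed edges incident to it. Let $\sigma(c)\subseteq N(c)$ be the set $\sigma_e$ of the edge above $c$, with $\sigma(c)=\emptyset$ at the root. Put
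$$u_c:=D\big(N(c)\mid B\cup\sigma(c)\big).$$

Let $E$ be any union of sets $N(c')$ with $c'$ earlier than $c$. No such $c'$ lies below $c$, so $B\cup\sigma(c)$ separates $N(c)$ from $E$. Monotonicity and (1) give
$$D\big(N(c)\mid B\cup E\big)\ge D\big(N(c)\mid B\cup E\cup\sigma(c)\big)=u_c,$$
with equality if $\sigma(c)\subseteq E$.

Now add all the sets $N(c)$ to $B$ in order. Equality holds at each step, because the parent component has already supplied $\sigma(c)$. Thus $D(Z\mid B)=\sum_cu_c$. Adding only the components of color $i$ shows that $D(N_i\mid B)$ is at least the sum of their $u_c$. Summing over $i$ proves (5). ∎

We next choose a coloring whose exchanges are small and respect the budget. Put
$$h_s:=10(w+1)\log_2s,\qquad\alpha_s:=14h_s/s .$$

**Lemma 10 (Balanced Coloring).** *Let $t=|A\cup B|$ and let $s$ be an integer with $2\le s\le t$. There is a colored decomposition of width at most $w$, with $t/s\le m\le7t/s$ colors, such that for every $i$:*

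1. *$|V_i\cap(A\cup B)|\le2s$.*
2. *At most $10\log_2s$ mixed edges have an end of color $i$. In particular, $|N_i|\le h_s$.*
3. *$|B\cap V_i|-|A\cap V_i|\ge\lfloor(|B|-|A|)/m\rfloor$.*

*Proof:* Give each $v\in A\cup B$ a new leaf with bag $\{v\}$ as its home, and call these leaves *marked*. By duplicating bags, arrange that each node has at most two children.

*Step 1: Clusters.* This is a standard tree partition (cf. [16]). Work upward from the leaves. Whenever more than $s/2$ marked leaves remain attached below a non-root node, delete the edge above it. At most $2t/s$ edges are deleted, and each component has at most $s$ marked leaves.

Call a node *branching* if it has two child edges and each is equal to, or lies above, a deleted edge. There are at most $2t/s$ branching nodes. Delete both child edges of each. The resulting components, called *clusters*, number $m$ with $t/s\le m\le6t/s+1\le7t/s$.

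If two deleted edges hang from the same cluster, their lowest common ancestor is a branching node of that cluster, so they are its two child edges. Each cluster therefore meets at most three deleted edges.

*Step 2: Ordering.* List the nodes of each cluster in preorder, visiting first the child with fewer marked leaves below it in the cluster. Consider a prefix ending at a marked leaf $y$. Any cluster edge leaving this prefix joins an ancestor of $y$ to its second child, with $y$ below the first child. Going upward, the number of marked descendants at least doubles at each such ancestor. So at most $\log_2s$ cluster edges leave the prefix.

We will cut the lists only immediately after marked leaves. Every resulting segment is a difference of two prefixes, and so is left by at most $2\log_2s+3$ tree edges.

*Step 3: Balancing.* We use a signed form of the alias method [17]. The *surplus* of a segment is the number of its marked leaves belonging to $B$ minus the number belonging to $A$. Let $z=\lfloor(|B|-|A|)/m\rfloor$. Initially there are $m$ lists, with average surplus at least $z$.

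If every remaining list has surplus at least $z$, give each its own color and stop. Otherwise there are two lists with surpluses $x<z<y$. Prefix surpluses change in steps of at most one, so one of the following is possible.

- If $x+y\ge z$, give a new color to all of the first list and to the shortest prefix of the second with surplus $z-x$.
- If $x+y<z$, give a new color to all of the second list and to the shortest prefix of the first with surplus $z-y$.

The new color has surplus $z$. Keep the uncolored remainder as a list, even if it is empty. The number of lists falls by one and their average surplus remains at least $z$, so the procedure can be repeated.

Each color consists of at most two segments. It therefore has at most $2s$ marked leaves and meets at most $4\log_2s+6\le10\log_2s$ mixed edges. ∎

Suppose that $|B|\ge s$ and $|A|\le(1-\alpha_s)|B|$. Then $m\le14|B|/s$ and $(|B|-|A|)/m\ge h_s$. Since $|N_i|$ is an integer, Lemma 10 gives
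$$|N_i|+|A\cap V_i|\le|B\cap V_i|\le2s.\tag{6}$$
In particular, $|B_i|\le|B|$, $|B\setminus B_i|\le2s$ and $|Z|\le|B|$.

**Lemma 11 (Reducing the Budget).** *If $k\ge2$, $\beta\le1/9$ and $\beta k\ge14h_k$, then some set $A$ has $|A|\le(1-\beta)k$ and $D(A)\ge(1-9\beta)\mathrm{OPT}$.*

*Proof:* Apply Lemma 10 to the empty set and an optimal set $B$, with $s=\lceil8\beta k\rceil\le9\beta k$. Every color satisfies
$$|B\cap V_i|\ge s/7-1\ge\beta k+h_k,$$
so $|B_i|\le(1-\beta)k$. By (4), some $i$ has $D(B_i)\ge(1-1/m)\mathrm{OPT}$. Finally, $1/m\le s/k\le9\beta$. ∎

*Proof of Theorem 1:* The claims are immediate if $k\le r$ or $\epsilon_r\ge1$. Otherwise let $s=\lfloor r/2\rfloor$. Then $s\ge14$ and $9\alpha_s\le\epsilon_r<1$.

Take any $A$ with $|A|\le(1-\alpha_s)k$, and color as in Lemma 10. There are $m\le k$ colors. By (6), each $B_i$ is contained in a member of $\mathcal N_r(B)$. Since also $B\in\mathcal N_r(B)$, inequality (4) yields
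$$\max_{B'\in\mathcal N_r(B)}D(B')-D(B)\ge\frac{D(A)-D(B)}k .$$
This proves the last claim of the theorem. Because $(\log x)/x$ decreases for $x\ge3$, we have $\alpha_sk\ge14h_k$. Choosing $A$ by Lemma 11 with $\beta=\alpha_s$ proves (2). ∎

## Appendix B: Proofs of Theorem 3 and Proposition 5

A *signal bit* is Bernoulli$(3/4)$ under $P$ and Bernoulli$(1/2)$ under $Q$. Let $\kappa>0$ be its divergence. Signal bits are independent, and all other randomness has the same law under both models.

Given a set of parties and a $k$-subset $S$, call a set $U$ of parties *qualified* if $U\supseteq S$ or $|U|>k$. We share a secret bit string as in [18]. For each minimal qualified set independently, its members receive uniform strings conditioned to have XOR equal to the secret. A qualified set determines the secret. The shares of an unqualified set are independent of it.

We also use the fact that a distribution which factorizes over cliques is globally Markov, even if it has zeros [19].

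*Proof of Theorem 3(a):* Take a clique of $w$ *hubs* and $d-w$ further vertices, the parties, each adjacent exactly to the hubs. This graph has treewidth $w$.

Share a secret of $w$ signal bits among the parties, and give each party one private signal bit as well. Let $Y$ be the string of all shares. Give the hubs uniform strings conditioned to have XOR equal to $Y$. The parties are independent given the hubs, so both laws factorize on the graph. Any proper subset of the hubs is uniform and independent of the parties. Hence, if $U$ is the set of parties in $A$,
$$D(A)/\kappa=|U|+w\cdot\mathbf 1\{U\text{ is qualified, or }A\text{ contains every hub}\}.$$

The set $S$ has value $(k+w)\kappa$, and every other $k$-set has value at most $k\kappa$. Any $k$ parties disjoint from $S$ thus form a $(k-1)$-stable set of value $k\kappa$.

Now choose $S$ uniformly. Unless $U=S$, the answer to a request agrees with the fixed function in which "qualified" means $|U|>k$. Fix the algorithm's randomness and run it against that function. Its $T$ requests and its output name at most $T+1$ candidates for $S$, and it fails for every other $S$. Its success probability is therefore at most $(T+1)/\binom{d-w}k$. ∎

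*Proof of Theorem 3(b):* The minor consists of disjoint connected sets $G_{ij}$, $1\le i,j\le R$, with an edge between any two that are adjacent in the grid. Let the parties be the $R$ columns. For each row $i$ independently, share one signal bit, and let $Y_{ij}$ be the share of column $j$. Every vertex in $G_{ij}$ holds the whole $i$th row and the whole $j$th column of $Y$. All other vertices are constant.

Both laws factorize on $G$. Edge factors enforce equality within each $G_{ij}$, equality of rows between horizontal neighbors, and equality of columns between vertical neighbors. Vertex factors require the row and the column to agree at $(i,j)$. One vertex in each row carries the probability of that row.

If the columns met by $A$ are qualified, then $D(A)=R\kappa$. Otherwise $D(A)$ is $\kappa$ times the number of rows met by $A$. So $\mathrm{OPT}=R\kappa$.

Take $k$ vertices in a single column and in distinct rows. Their value is $k\kappa$. After at most $k-2$ exchanges they meet at most $k-1$ columns, so this set is $(k-2)$-stable. A $k$-set of larger value must meet exactly the columns in $S$. The counting argument from part (a) gives the evaluation bound. ∎

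*Proof of Proposition 5:* (a) We can sample from $P$ and compute $P_B(x_B)$ and $Q_B(x_B)$ by sum-product in polynomial time. Every nonzero marginal probability is at least $2^{-I}$, so sampled log-likelihood ratios have magnitude at most $I$. By Hoeffding's inequality, polynomially many samples estimate all the divergences requested in Corollary 2 within $\eta/(2k)$, with probability at least $2/3$.

(b) Take a Set Cover instance with universe $\{1,\dots,u\}$, sets $S_j$ and budget $k$. Let the center of a star be uniform on the universe under both models. Leaf $j$ shows an erasure if the center is outside $S_j$. Otherwise it shows an independent bit that is Bernoulli$(1-\theta)$ under $P$ and Bernoulli$(\theta)$ under $Q$, where $\theta=4^{-b-1}$.

Let $n_A(e)$ count the leaves in $A$ whose sets contain $e$. The erasure pattern is observed, so whether or not $A$ contains the center,
$$\sum P_A^tQ_A^{1-t}=\frac1u\sum_ez_t^{\,n_A(e)},\qquad z_t:=\theta^t(1-\theta)^{1-t}+\theta^{1-t}(1-\theta)^t .$$
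If $A$ covers the universe, then $D^*(A)\ge b\log2$, because $z_{1/2}\le2^{-b}$. Otherwise $D^*(A)\le\log u$. Take $b=\lfloor\lambda^{-1}\log_2u\rfloor+1$. A $\lambda$-approximation then finds a cover whenever one exists. ∎

## Appendix C: Proof of Theorem 6

Throughout this appendix, $O(\cdot)$ may depend on $w,|\mathcal X|,M,\eta$. Write $\ell_U=\log(P_U/Q_U)$ and $\|g\|^2=\mathbb E_Pg^2+\mathbb E_Qg^2$. By M2 and Jensen's inequality, $D(U)\le\log M$ for $|U|\le2k$.

### 1) Scores

A *score on $B$* is a bounded function $f$ of $x_B$ and of auxiliary randomness. That randomness is independent of $x$ and has the same law under both models. Its value is the variational lower bound of [20],
$$J(f):=1+\mathbb E_Pf-\mathbb E_Qe^f\le D(B).\tag{7}$$
The inequality holds because $pf-qe^f$ is maximized at $f=\log(p/q)$.

For $\Lambda\ge1$, let $[f]_\Lambda$ be $f$ clipped to $[-\log\Lambda,\log\Lambda]$. If $|B|\le2k$, then
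$$J([f]_\Lambda)\ge J(f)-2M/\Lambda.\tag{8}$$
Indeed, clipping from $\log\Lambda+y$ lowers $pf-qe^f$ by $py-q\Lambda(e^y-1)\le p^2/(2q\Lambda)$. Clipping from below lowers it by at most $q/\Lambda$.

We also need a smooth objective. Set $\Lambda_0=100M/\eta$ and $b=\log\Lambda_0$. For $x\le b$ let $u(x)=x$ and $v(x)=e^x$. For $y>0$ let
$$u(b+y)=b+1-e^{-y},\qquad v(b+y)=\Lambda_0(1+y).$$
Define $\Psi(g):=1+\mathbb E_Pu(g)-\mathbb E_Qv(g)$. This functional is concave, and $u,v,u',v'$ are all $\Lambda_0$-Lipschitz. On sets of at most $2k$ features,
$$J([g]_{\Lambda_0})\ge\Psi(g)-2M/\Lambda_0,\qquad\Psi(\ell_U)\ge D(U)-M/\Lambda_0.\tag{9}$$
For the first bound, the loss above $b$ is $p(1-e^{-y})-q\Lambda_0y$. It is nonpositive if $p\le q\Lambda_0$, and at most $p\le p^2/(q\Lambda_0)$ otherwise. Clipping from below is handled as in (8). The second bound follows from $v(x)\le e^x$ and $u(x)\ge x-e^x/\Lambda_0$.

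### 2) Parameters

Put
$$\epsilon=\frac{\eta}{72(1+\log M)},\quad\rho=\Big\lceil\frac{5\log M}\eta\Big\rceil,\quad\xi=\frac\eta{100k},\quad H_0=\Big\lceil\frac{\Lambda_0(36M+2)}{0.03\,\eta}\Big\rceil .$$
For an integer $s\ge14$, put
$$\bar m=\lceil71k(\log_2s)/s\rceil,\qquad T=\lceil2400\Lambda_0M\bar m/\eta\rceil .$$
For $k\ge s$ we have $Th_s=O(k(\log s)^2/s)$, with an implied constant independent of $s$. We may therefore fix a constant $s$ such that, for all $k\ge s$,
$$\alpha_s\le\epsilon,\qquad Th_s\le\frac{\epsilon k}{2(\rho+1)}.\tag{10}$$
In particular, $\bar m\le T\le k$.

Choose a constant $k_0\ge2s$ such that $\epsilon k\ge7h_k$ for all $k>k_0$. Suppose that $k>k_0$; smaller budgets are treated at the end. Lemma 11 with $\beta=2\epsilon$ provides a set $A$ with
$$|A|\le(1-2\epsilon)k,\qquad D(A)\ge\mathrm{OPT}-\eta/4.\tag{11}$$

The decoder will hold a set $B$ with $(1-\epsilon)k\le|B|\le k$. Then $|A|\le(1-\alpha_s)|B|$, so Lemma 10 gives a coloring that satisfies (6) and has $m\le14k/s\le k$ colors. The set $A$ and this coloring are used only in the analysis.

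For now, assume that every requested value of $J$ or $\Psi$ is estimated within $\pm\xi$.

### 3) Exchange moves

Let $f$ be a score on $B$. A *move* specifies sets $C\subseteq B$, $U$ and $N$, each of size at most $2s$. We require that $N$ be disjoint from $C\cup U$ and that $|(B\setminus C)\cup N\cup U|\le|B|$. The move also specifies a kernel $K$ and tables $g,h$. It produces the score
$$f'(x)=f(x_{B\setminus C},x'_C)-g(x_N,x'_C)+h(x_N,x_U),\qquad x'_C\sim K(\cdot\mid x_N).\tag{12}$$
This is a score on $(B\setminus C)\cup N\cup U$, which we pad to size $|B|$.

The *ideal move* for color $i$ takes $C=B\cap C_i$, $U=A\cap C_i$, $N=N_i$, and
$$K=P_{C|N},\qquad g=\ell_{N\cup C}-\ell_N,\qquad h=\ell_{N\cup U}-\ell_N .$$
It meets the size requirements by (6). We claim that for every score $f$,
$$J(f')=J(f)+\gamma_i.\tag{13}$$

Under $P$, the Markov property shows that $(x_{B\setminus C},x_N,x'_C)$ has the same law as $(x_{B\setminus C},x_N,x_C)$. Hence
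$$\mathbb E_Pf'=\mathbb E_Pf-D(C\mid N)+D(U\mid N).$$
Under $Q$, condition on $x_{B\setminus C}$ and $x_N$. Then $x_U$ has law $Q_{U|N}$ and is independent of $x'_C$, so the factor $e^h$ averages to one. The weight $e^{-g}$ changes the law of $x'_C$ from $P_{C|N}$ to $Q_{C|N}$. By the Markov property, $\mathbb E_Qe^{f'}=\mathbb E_Qe^f$. This proves (13).

The decoder uses a finite *menu* of moves. Kernel entries are multiples of $1/H$, table entries are multiples of $1/H$ in $[-H,H]$, and the result is clipped at $\Lambda=4M/\xi$. Here $H$ is a sufficiently large constant multiple of $k^2$. The menu has $d^{O(1)}$ members.

Each ideal move has a close approximation in the menu. By (8), clipping costs at most $\xi/2$. By M2 and Markov's inequality, $P(|\ell_F|>y)\le2Me^{-y}$ for $|F|\le2k$. So in the ideal move, $|g|$ or $|h|$ exceeds $H$ with probability $O(e^{-H/2})$ under $P$. By Cauchy–Schwarz and M2, the probability under $Q$ is $O(e^{-H/4})$.

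Rounding the kernel changes each row by $O(1/H)$ in total variation. Under either model, the ideal and rounded scores can thus be coupled to differ by at most $2/H$, except with probability $O(1/H)$. After clipping, their values differ by $O(\Lambda/H)\le\xi/2$. We conclude that
$$\text{for each }i,\text{ some menu move gains at least }\gamma_i-\xi.\tag{14}$$

### 4) Refitting

We next show how to find a score of value nearly $D(B\cup Z)$ without knowing $Z$.

Use the components $c$ from the proof of Lemma 9. There are at most $1+5m\log_2s\le\bar m$ of them. Let $U_c$ consist of $N(c)$ and the elements of $B$ whose homes lie in $c$. The set $\sigma(c)$ is contained in the union of the earlier sets $U_{c'}$ and separates $U_c$ from that union. Hence
$$\ell_{B\cup Z}=\sum_c\Delta_c,\qquad\Delta_c:=\ell_{U_c}-\ell_{\sigma(c)},$$
and each partial sum is the log-likelihood ratio of the corresponding union. We claim that
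$$\sum_c\|\Delta_c\|^2\le36M.\tag{15}$$

The successive likelihood ratios form a positive $Q$-martingale. Let $R$ and $R'=Re^\Delta$ be two consecutive values, and put
$$X=(R'-R)^2,\qquad Y=\frac{(R'-R)^2}{R'R^2}.$$
For $\phi(x)=x^2+1/x$, we have $X+Y=\phi(R')-\phi(R)-\phi'(R)(R'-R)$. So $\mathbb E_Q(X+Y)=\mathbb E_Q\phi(R')-\mathbb E_Q\phi(R)$. Moreover,
$$X+Y\ge X^{1/3}Y^{2/3}=(e^{2\Delta/3}-e^{-\Delta/3})^2\ge\Delta^2/9,$$
$$X+Y\ge X^{2/3}Y^{1/3}=R'(e^{\Delta/3}-e^{-2\Delta/3})^2\ge R'\Delta^2/9 .$$
Thus $\|\Delta\|^2\le18\,\mathbb E_Q(X+Y)$. The sum telescopes, and the last value of $\mathbb E_Q\phi$ is at most $2M$ because $|B\cup Z|\le2k$. This proves (15).

An *atom* is a table on at most $2s$ features of $B$ and at most $h_s$ further features, with entries that are multiples of $1/H_0$ in $[-\bar mH_0,\bar mH_0]$. There are $d^{O(1)}$ atoms. The *refit* is the sequential greedy method (cf. [21]). Starting from $g_0=0$, it sets
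$$g_t=(1-a_t)g_{t-1}+a_t\psi_t,\qquad a_t=\frac2{t+1},\qquad t=1,\dots,T,$$
where the atom $\psi_t$ maximizes the estimate of $\Psi(g_t)$. It returns $[g_T]_{\Lambda_0}$, which uses at most $Th_s$ features outside $B$.

For the analysis, pad the list of $\Delta_c$ with zeros to length $\bar m$. Truncate each at $\pm H_0$ and round toward zero, obtaining $\tilde\Delta_c$ such that $\bar m\tilde\Delta_c$ is an atom. Let $\tilde\ell=\sum_c\tilde\Delta_c$. By (15),
$$(\mathbb E_P+\mathbb E_Q)\,|\tilde\ell-\ell_{B\cup Z}|\le(36M+2)/H_0,$$
so $\Psi(\tilde\ell)\ge\Psi(\ell_{B\cup Z})-0.03\eta$.

A uniformly chosen atom $\bar m\tilde\Delta_c$ has mean $\tilde\ell$ and mean squared norm at most $36M\bar m$. Compare $\psi_t$ with this random atom, expanding $\Psi$ around $(1-a_t)g_{t-1}+a_t\tilde\ell$. The linear term averages to zero. By concavity and smoothness, $e_t:=\Psi(\tilde\ell)-\Psi(g_t)$ satisfies
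$$e_t\le(1-a_t)e_{t-1}+18\Lambda_0M\bar m\,a_t^2+2\xi .$$
Multiplying by $t(t+1)$ and summing gives
$$e_T\le72\Lambda_0M\bar m/T+2T\xi\le0.05\eta .$$
Provided that the enlarged set has at most $2k$ features, (9) now yields
$$J([g_T]_{\Lambda_0})\ge D(B\cup Z)-0.11\eta.\tag{16}$$

### 5) The decoder

Start with any set $B$ of size $\lceil(1-\epsilon)k\rceil$ and with $f=0$.

1. While some menu move has estimated gain at least $3\xi$, apply it.
2. Refit. If the new score improves the estimated value by at least $\eta/4$, adopt it, add its features to $B$, and return to step 1.
3. Otherwise, pad $B$ to size $k$ and output it.

An accepted move raises $J$ by at least $\xi$, and an accepted refit raises it by at least $\eta/5$. As long as $|B|\le k$, we have $0\le J\le\log M$. By (10), $\rho+1$ refits add at most $\epsilon k/2$ features in total. It follows by induction that every score is on at most $k$ features, that at most $\rho$ refits are accepted, and that $O(k)$ moves are accepted.

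At termination, every menu move has true gain below $5\xi$. By (14), $\gamma_i<6\xi$ for every color. Then (3) gives
$$D(B\cup Z)\ge D(A)-6k\xi=D(A)-0.06\eta .$$
The last refit was rejected, so (7) and (16) give
$$D(B)\ge J(f)\ge D(B\cup Z)-0.11\eta-\eta/4-2\xi .$$
Together with (11), these inequalities show that $D(B)\ge\mathrm{OPT}-\eta$.

### 6) Samples and time

There are $O(k)$ rounds of estimation, counting menu scans and greedy steps. The decoder halts if it exceeds this bound. Each round uses a fresh batch of samples and fresh auxiliary randomness, and estimates $d^{O(1)}$ expectations of variables bounded by $O(k)$.

By Hoeffding's inequality and a union bound, batches of size $O(k^4\log(d/\delta))$ make all estimates accurate to $\pm\xi$ with probability at least $1-\delta$. The total is $O(k^5\log(d/\delta))$ samples. Formula (12) calls the previous score only once, so a score can be evaluated in $O(k)$ table operations. The running time is $O(nd^{c_2})$.

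Finally, suppose that $k\le k_0$. Maximize the estimate of $J$ over all $k$-sets and all tables on them with entries that are multiples of $1/H_0$ in $[-b,b]$. There are $d^{O(1)}$ candidates. By (8), one of them has value at least $\mathrm{OPT}-2M/\Lambda_0-2\Lambda_0/H_0\ge\mathrm{OPT}-0.05\eta$. With $O(\log(d/\delta))$ samples, estimation loses at most a further $2\xi$, and (7) completes the proof. ∎

## Appendix D: Proof of Proposition 8

Let $P=\mathcal N(\mu,\Sigma)$ and $Q=\mathcal N(\nu,\Gamma)$, and let $\theta\le1/2$. We use standard Gaussian concentration [22, Ch. 3 and 4] with a union bound over $k$-sets. With $O(\theta^{-2}k\log(d/\delta))$ samples and probability at least $1-\delta$, every $k$-set $A$ satisfies
$$(1-\theta)\Sigma_A\preceq\hat\Sigma_A\preceq(1+\theta)\Sigma_A,\qquad\|\Sigma_A^{-1/2}(\hat\mu_A-\mu_A)\|_2\le\theta,$$
and the same holds for $Q$.

Put $\tau=\operatorname{tr}(\Gamma_A^{-1}\Sigma_A)$ and $a=\|\Gamma_A^{-1/2}(\mu_A-\nu_A)\|_2$. Then
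$$2D(A)=\tau-k-\log\det(\Gamma_A^{-1}\Sigma_A)+a^2 .$$
Substituting the estimates changes $\tau$ by $O(\theta\tau)$, the log-determinant by $O(\theta k)$, and $a$ by $O(\theta)(a+1+\sqrt\tau)$. Since $x-1-\log x\ge x/2-\log2$, we have $\tau+a^2\le4D(A)+2k$. Every divergence is therefore estimated within $\xi=O(\theta)(\mathrm{OPT}+k)$.

Take $\theta$ to be a small constant multiple of $\epsilon/k^2$, so that $2k\xi\le\epsilon(\mathrm{OPT}+1)/2$. Corollary 2 with accuracy $\epsilon/2$ completes the proof. ∎
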